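# Asymptotic normality and efficiency of a robust kernel estimator for functional ergodic data: Case of conditionally symmetric errors with unknown, past-dependent scale and law

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate a robust regression function at a point $x$ of a separable semi-metric space from a stationary sample. The errors are symmetric given the past. Their scale and shape are unknown and may depend on the whole past, and no moment or mixing condition is imposed. We construct a randomized one-step kernel M-estimator that learns its own score. Under a bandwidth condition, it is asymptotically normal after studentization if the errors are tight near $x$ and the number of observations near $x$ in a time block has the expected order of magnitude. Under a local ergodic condition, its variance constant is at most the inverse of the mean Fisher information of the error given the past. This is never larger than the constant of Attouch, Kaid and Louhab, and can be smaller by an arbitrary factor. If the information is also finite and continuous at $x$ in the mean, the randomization can be dropped. With undersmoothing, the estimator is then locally asymptotically minimax at the given bandwidth.

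## 1. Introduction

Let $(X_i,Y_i)_{i\in\mathbb Z}$ be a strictly stationary process in $\mathcal F\times\mathbb R$, observed for $1\le i\le n$, where $(\mathcal F,d)$ is a separable semi-metric space. For a score $\psi$ and a scale $\sigma$, the robust regression $\theta(x)$ solves
$$E\Big[\psi\Big(\frac{Y-\theta(x)}{\sigma}\Big)\,\Big|\,X=x\Big]=0.\tag{1.1}$$
We consider errors $\varepsilon_i=Y_i-\theta(X_i)$ that are symmetric given $X_i$ and the past. The same $\theta$ then solves (1.1) for all bounded odd $\psi$ and all $\sigma$.

Kernel versions of Huber's M-estimator [13] with a functional covariate and an estimated scale were studied by Boente and Vahnovan [3] for independent data. The ergodic theory goes back to Laïb and Louani [16] and Gheriballah et al. [10]. Attouch, Kaid and Louhab [2] stated a central limit theorem for ergodic data with unknown scale. Its rate is $\sqrt{n\phi(h)}$, where $\phi(h)=P(d(X_0,x)<h)$, and its variance is
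$$V_\psi=\frac{\beta_2}{\beta_1^2}\,\frac{\sigma^2E[\psi^2(\varepsilon/\sigma)\mid X=x]}{\big(E[\psi'(\varepsilon/\sigma)\mid X=x]\big)^2},\tag{1.2}$$
with a kernel constant $\beta_2/\beta_1^2\ge1$. They assume a law of large numbers for the conditional small ball probabilities, and a conditional variance of the score that depends on $X_i$ only. Restrictions of both kinds remain in the recent work of Chaouch and Bouchentouf [6].

Adaptation to an unknown error law is classical for independent data (Stone [20]; see also Feng et al. [9]). Linton and Xiao [18] and Jin et al. [15] obtained it in kernel regression with Euclidean covariates. The closest work to ours is that of Hodgson [12], on a constant location with conditionally symmetric ergodic errors. He derived efficiency bounds and a "semi-adaptive" estimator based on kernel estimates of the conditional densities.

Our aim is to improve the theorem of [2], for conditionally symmetric errors, in two directions with a single estimator. First, normality no longer requires a law of large numbers for the design or for the conditional variances. Second, when a local ergodic theorem does hold, (1.2) is replaced by at most $1/I$, where $I$ is the mean Fisher information given the infinite past. No rate is needed in that ergodic theorem, and $I$ may be infinite. To our knowledge, no earlier estimator is known to have both properties.

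Section 2 defines the estimator, Section 3 contains the hypotheses and results, and Section 4 gives the proofs.

## 2. Construction of the estimator when the scale and the error law are unknown

Let $h=h_n$ be a bandwidth and $L=L_n$ a slowly growing integer. Put $D_i=\mathbb 1\{d(X_i,x)<h\}$, and call $i$ a *visit* if $D_i=1$. Set $M=L^9$ and $m=\lfloor n/(M+1)\rfloor$. For $0\le b\le M$, *block* $b$ is $\{bm+1,\dots,(b+1)m\}$.

Fix a dense sequence $(x_l)$ in $\mathcal F$. Let $Z_i\in\mathbb R^{\mathbb N}$ list the variables $Y_{i-j}$ and $d(X_{i-j},x_l)$, $j,l\ge1$, in a fixed order. Let $g_1(z,e)=\tanh e$, and let $g_2,g_3,\dots$ enumerate the functions
$$\frac{\cos(\mathbf q\cdot z)\sin(\nu e)}{1+\nu^2},\qquad\frac{\sin(\mathbf q\cdot z)\sin(\nu e)}{1+\nu^2},$$
where $\nu$ is rational and $\mathbf q$ is a finitely supported rational sequence. Allowing repetitions, we arrange that $g_j(Z_i,\cdot)$ involves only lags up to $j$. Primes denote derivatives in $e$. Each $g_j$ is odd in $e$, and $|g_j|,|g_j'|,|g_j''|\le1$.

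**Step 1: pilot.** Let $N$ be the number of visits in block $0$, and let $\tilde\theta$ be the zero of $a\mapsto\sum_{i=1}^mD_i\tanh(Y_i-a)$. Put $e_i=Y_i-\tilde\theta$.

**Step 2: scores.** For $c$ in the Euclidean ball $\mathcal C=\{c\in\mathbb R^L:|c|\le\sqrt L\}$, put
$$f_c=\sum_{j\le L}c^{(j)}g_j,\qquad\Gamma_i(c)=(2f_c'-f_c^2)(Z_i,e_i).$$
For $b\ge1$, let $A_b$ consist of the first $2N$ visits of block $b$, or of all its visits if there are fewer. Set $c_i=0$ at the first element of $A_b$. If $j$ is the successor of $i$ in $A_b$, let $c_j$ be the projection on $\mathcal C$ of
$$c_i+\frac{\nabla\Gamma_i(c_i)}{4L\sqrt N}.$$
Write $f_i=f_{c_i}(Z_i,\cdot)$.

**Step 3: weights.** With $\gamma=L^{-7}$, define
$$a_b=\frac1N\sum_{i\in A_b}f_i(e_i)^2,\qquad V_1=1,\qquad V_{b+1}=(1-\gamma)V_b+\gamma\Big(a_b+\frac1L\Big).$$
Put $F_i=V_b^{-1/2}f_i$ for $i\in A_b$, and $F_i=0$ for all other $i$. With $\kappa=MN$, let
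$$U=\frac1\kappa\sum_iF_i(e_i),\qquad S=\frac1\kappa\sum_iF_i'(e_i),\qquad Q=\frac1\kappa\sum_iF_i(e_i)^2 .$$
Let $\zeta$ be a standard normal variable independent of the process. The estimator is
$$\hat\theta(x)=\tilde\theta+\frac1S\Big(U+\zeta\sqrt{(1-Q)_+/\kappa}\Big).\tag{2.1}$$
We set $S=0$ if $N=0$, and $\hat\theta(x)=0$ if $S=0$.

The ingredients have precedents. The criterion $2f'-f^2$ is that of score matching [7,14], and Step 2 is Zinkevich's online gradient method [23]. Sequential learning along an ergodic path is the idea of universal prediction [1]. Predictable variance-stabilizing weights are used for adaptive experiments [11,17], and the recursion for $V_b$ resembles the RMSProp normalization in stochastic optimization. Completing a quadratic variation with independent noise is a device from martingale limit theory [4].

## 3. Main results

Let $\mathcal F_i=\sigma((X_j,Y_j):j\le i)$ and $\mathcal G_i=\sigma(\mathcal F_i,X_{i+1})$, so that $Z_i$ generates $\mathcal F_{i-1}$. Write $E_i=E[\,\cdot\mid\mathcal G_{i-1}]$, and put
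$$k=n\phi(h),\quad\lambda=m\phi(h),\quad\Delta_i=\theta(X_i)-\theta(x),\quad\omega=\sup_{d(u,x)<h}|\theta(u)-\theta(x)|.$$
For a law $\mu$ on $\mathbb R$, let $J(\mu)=\int p'^2/p$ if $\mu$ has an absolutely continuous density $p$, and $J(\mu)=\infty$ otherwise. The letter $C$ denotes an absolute constant.

Normality rests on three hypotheses.

**H1.** $\lim_{c\downarrow0}\liminf_nP(N\ge c\lambda)=1$.

**H2.** Given $\mathcal G_{i-1}$, the law of $\varepsilon_i$ is symmetric about $0$. Moreover, $\lim_{t\to\infty}\limsup_nP(|\varepsilon_0|>t\mid D_0=1)=0$.

**H3.** $h\to0$, $k\to\infty$, $L\to\infty$, $L=O(\log k)$ and $L^2\sqrt k\,\omega^2\to0$.

Two more are used for efficiency.

**H4.** There are a set of coordinates $\Lambda\subset\mathbb N$, possibly empty, and a law $\Pi$ on $\mathbb R^\Lambda\times\mathbb R$ such that, for every bounded continuous $g$,
$$\frac1\lambda\sum_{i=1}^mD_i\,g(Z_i^\Lambda,\varepsilon_i)\xrightarrow{P}\Pi g .$$

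Under H4, let $\mu_z$ be the conditional law of $e$ given $z$ under $\Pi$, and put
$$I=\int J(\mu_z)\,d\Pi\in(0,\infty].$$

**H5.** Given $\mathcal G_{i-1}$, the error $\varepsilon_i$ has a density $p_i$, whose Fisher information $J_i$ satisfies $E[J_0\mid D_0=1]\to I<\infty$.

**Comments on the hypotheses.** Let $\phi_i(h)=P(D_i=1\mid\mathcal F_{i-1})$. The design condition of [2], applied to a block, is $\lambda^{-1}\sum_{i=1}^m\phi_i(h)\to1$ in probability. It is equivalent to $N/\lambda\to1$ in probability, whereas H1 only keeps this ratio away from zero.

Symmetry is not assumed in [2], and we do not cover asymmetric errors. For such errors the solution of (1.1) generally depends on $\sigma$, and estimating $\sigma$ generally adds to the variance a term that is absent from (1.2) (see Carroll [5]).

The estimator does not use $\Lambda$ or $\Pi$. The next proposition gives two cases of H4, the first being the usual setting for [2].

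**Proposition 3.1.** *Assume H3, and let $\mu_{Z_i,X_i}$ be the law of $\varepsilon_i$ given $\mathcal G_{i-1}$.*

*(i) Suppose that $\mu_{z,u}$ does not depend on $z$ and is weakly continuous at $u=x$, and that $\lambda^{-1}\sum_{i=1}^m\phi_i(h)\to1$ in probability. Then H4 holds with $\Lambda=\emptyset$, and $\Pi$ is the error law at $x$.*

*(ii) Suppose that the process is ergodic, that $u\mapsto\mu_{z,u}$ is weakly continuous at $x$ for almost every $z$, and that $\phi_0(h)/\phi(h)\to\varrho(Z_0)$ in $L^1$. Then H4 holds with $\Lambda=\mathbb N$, and $I=E[\varrho(Z_0)J(\mu_{Z_0,x})]$.*

The design condition in (ii) is of the type introduced in [16]. Under it, H5 holds for an ergodic model $\varepsilon_i=\sigma(X_i)v_i\eta_i$ in which:

- $\sigma$ is positive and continuous at $x$;
- $v_i$ is any measurable function of $Z_i$ bounded away from zero;
- $\eta_i$ is symmetric, independent of $\mathcal G_{i-1}$, and has finite Fisher information.

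We now state the results. The bias term is the weighted mean
$$B_n=\sum_iF_i'(e_i)\Delta_i\Big/\sum_iF_i'(e_i).$$

**Theorem 3.2.** *Assume H1–H3.*

*(a) We have $P(S>0)\to1$, $(\sqrt\kappa\,S)^{-1}=O_P(k^{-1/2})$, and*
$$\sqrt\kappa\,S\,\big(\hat\theta(x)-\theta(x)-B_n\big)\xrightarrow{D}N(0,1).$$
*If $L^2\sqrt k\,\omega\to0$, the term $B_n$ can be omitted.*

*(b) If H4 also holds, then $P(\kappa S^2\ge I'k)\to1$ for every $I'<I$. In other words, the squared standard error $1/(\kappa S^2)$ is at most $(I^{-1}+o_P(1))/(n\phi(h))$.*

For the lower bound we shift the regression function on the ball. Let $P_{n,t}$ be the law of $(X_i,Y_i)_{i\le n}$ obtained by translating the conditional law of $Y_i$ given $(Z_i,X_i)$ by $tD_i/\sqrt k$, for $1\le i\le n$. The law up to time $0$ and the conditional laws of $X_i$ given $Z_i$ are unchanged. The errors remain conditionally symmetric, and the regression at $x$ becomes $\theta(x)+t/\sqrt k$.

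**Theorem 3.3.** *Assume H1–H5, and put $\xi_i=-(p_i'/p_i)(\varepsilon_i)$.*

*(a) With or without the term in $\zeta$ in (2.1),*
$$\sqrt k\,\big(\hat\theta(x)-\theta(x)-B_n\big)=\frac1{I\sqrt k}\sum_{i=1}^nD_i\xi_i+o_P(1)\xrightarrow{D}N(0,1/I).$$
*Moreover, $\kappa S^2/k\to I$ in probability, and*
$$B_n=\frac{\sum_{i=1}^nD_iJ_i\Delta_i}{\sum_{i=1}^nD_iJ_i}+o_P(\omega).$$

*(b) Let $\ell(u)\ge0$ be bounded, continuous and nondecreasing in $|u|$. Every sequence of estimators $\check\theta_n$ satisfies*
$$\sup_{T\subset\mathbb R\text{ finite}}\ \liminf_n\ \max_{t\in T}E_{n,t}\,\ell\big(\sqrt k(\check\theta_n-\theta(x))-t\big)\ \ge\ E\,\ell(\zeta/\sqrt I).$$
*If $\sqrt k\,\omega\to0$, equality holds for $\hat\theta(x)$.*

**Comments on the main results.** Under H1–H3 and $L^2\sqrt k\,\omega\to0$, the interval $\hat\theta(x)\pm z_{1-\alpha/2}/(\sqrt\kappa S)$ has asymptotic level $1-\alpha$. This requires no density and no limit for the conditional variances.

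Under H4, take the expectations in (1.2) under $\Pi$. Inequality (4.1) below then gives $V_\psi\ge1/I$ for every locally absolutely continuous score for which (1.2) is defined, every scale and every kernel.

The ratio can be arbitrarily large. Let the $X_i$ be i.i.d., and let $T(X_0)\sim N(0,1)$ for some functional $T$. Put
$$\varepsilon_i=r_iT(X_{i-1})+s\eta_i,$$
with independent random signs $r_i$ and standard normal variables $\eta_i$. Then H1, H2, H4 and H5 hold under H3. Given $X_i$, the error is $N(0,1+s^2)$, so $V_\psi\ge1$ for every $\psi$, even one adapted to this law. On the other hand, (4.1) applied to $\cos(T(X_{i-1})/s)\sin(e/s)$ gives
$$I\ge\exp(-1)\,s^{-2}E\cos^2(T(X_0)/s)\ge\frac1{6s^2}.$$

The optimality in Theorem 3.3 is at a given bandwidth, against alternatives that need not be stationary. We use the uniform kernel, and another kernel may have a smaller bias constant. The powers of $L$ are chosen to keep the proofs short and are not tuned for practice.

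## 4. Proofs

By H3, $M\lambda/k\to1$, and every power of $L$ is negligible compared with every positive power of $\lambda$.

### 4.1. Proof of Proposition 3.1

Replace each term in H4 by its conditional expectation given $\mathcal F_{i-1}$. The error is a normalized martingale with variance at most $\|g\|_\infty^2/\lambda$. In case (i), the conditional expectation is $\phi_i(h)(\Pi g+o(1))$ uniformly in $i$, which proves the claim.

In case (ii), it equals $\phi_i(h)(\bar g+R_h)(Z_i)$, where $\bar g(z)=\int g(z,e)\mu_{z,x}(de)$, $|R_h|\le2\|g\|_\infty$, and $R_h\to0$ almost everywhere. After division by $\phi(h)$, it converges in $L^1$ to $(\varrho\bar g)(Z_i)$, uniformly in $i$ by stationarity. The ergodic theorem gives H4 with $\Pi(dz,de)=\varrho(z)P(Z_0\in dz)\mu_{z,x}(de)$. ∎

### 4.2. Three lemmas

Under H4, the nonnegative variable $N/\lambda$ has mean one and tends to one in probability, so it is uniformly integrable. The convergence in H4 therefore holds in $L^1$. By stationarity it also holds with $(n,k)$ in place of $(m,\lambda)$. Taking expectations gives $E[g(Z_0^\Lambda,\varepsilon_0)\mid D_0=1]\to\Pi g$, so $\Pi$ is symmetric in $e$ by H2.

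Let $\mathcal D$ be the linear span of those $g_j$ that depend on $z$ only through $z^\Lambda$, and put $G(f)=\Pi(2f'-f^2)$. The first lemma is a conditional form of Huber's variational formula [13].

**Lemma 4.1.** *Under H2 and H4, $I=\sup_{f\in\mathcal D}G(f)$. If $I<\infty$, then*
$$(\Pi f')^2\le I\,\Pi f^2\tag{4.1}$$
*for every $f\in L^2(\Pi)$ that is locally absolutely continuous in $e$ with $f'\in L^1(\Pi)$.*

*Proof.* By uniqueness of Fourier transforms, trigonometric polynomials with rational frequencies in finitely many coordinates are dense in $L^2(\Pi)$. Hence $\mathcal D$ is dense in the subspace of functions odd in $e$.

Suppose $I<\infty$. Let $p_z$ be the density of $\mu_z$, and let $\xi=-p_z'/p_z$, which is odd. Integration by parts gives $\Pi f'=\Pi(f\xi)$, and (4.1) follows. Also $G(f)=I-\Pi(f-\xi)^2$, so the supremum is $I$.

It remains to show that a finite supremum $I^*$ forces $I<\infty$. Optimizing over multiples of $f$ gives $(\Pi f')^2\le I^*\Pi f^2$ on $\mathcal D$. By the Riesz theorem, there is an odd $\xi\in L^2(\Pi)$ with $\Pi f'=\Pi(f\xi)$ on $\mathcal D$. For trigonometric polynomials even in $e$, both sides vanish. We may thus take $f=\exp(\mathrm i\mathbf q\cdot z+\mathrm i\nu e)$ and vary $\mathbf q$. For almost every $z$, this gives
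$$\int(\mathrm i\nu-\xi(z,e))\exp(\mathrm i\nu e)\,\mu_z(de)=0$$
for all rational $\nu$, and hence for all real $\nu$.

So $\mu_z'=-\xi\mu_z$ in the sense of distributions. It follows that $\mu_z$ has a density $p_z$ of bounded variation, and then that $p_z'=-\xi p_z\in L^1$. Therefore $I=\Pi\xi^2<\infty$. ∎

The second lemma is deterministic and is the key step. It bounds the quadratic variation and the slope together, for every data sequence. Put
$$G_b(f)=\frac1N\sum_{i\in A_b}(2f'-f^2)(Z_i,e_i).$$

**Lemma 4.2.** *If $N\ge1$, then $Q\le1+C/L$, and for every $c\in\mathcal C$,*
$$S\ge\frac1M\sum_{b=1}^M\sqrt{G_b(f_c)_+}-\frac C{\sqrt L}-\frac{3L^{5/2}}{\sqrt N}.$$

*Proof.* On $\mathcal C$ we have $|f_c|,|f_c'|,|f_c''|\le L$. The function $\Gamma_i$ is concave, with $|\nabla\Gamma_i|\le4L^{3/2}$. Let $\tau=1/(4L\sqrt N)$, and let $c_i^+$ be the update of $c_i$. Projection does not increase the distance to $c$, so
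$$\Gamma_i(c)-\Gamma_i(c_i)\le\nabla\Gamma_i(c_i)\cdot(c-c_i)\le\frac{|c_i-c|^2-|c_i^+-c|^2}{2\tau}+8\tau L^3 .$$
The sum over $A_b$ is at most $L/(2\tau)+16\tau L^3N=6L^2\sqrt N$. Put $s_b=N^{-1}\sum_{i\in A_b}f_i'(e_i)$. Comparing with both $c$ and $0$, we get
$$2s_b-a_b\ge G_b(f_c)_+-6L^2/\sqrt N.\tag{4.2}$$

Let $y_b=a_b+1/L$. Both $y_b$ and $V_b$ lie in $[1/L,3L^2]$, and $V_{b+1}-V_b=\gamma(y_b-V_b)$. Let $H(v)$ be $\log v$ or $2\sqrt v$. On this interval, $H$ has oscillation at most $CL$, and $|H''|\le L^2$. Summing the Taylor expansions of $H(V_{b+1})-H(V_b)$ gives
$$\Big|\frac1M\sum_b(y_b-V_b)H'(V_b)\Big|\le\frac{CL}{\gamma M}+C\gamma L^6\le\frac CL.\tag{4.3}$$
With $H=\log$, this yields $Q=M^{-1}\sum_ba_b/V_b\le1+C/L$.

Finally, $S=M^{-1}\sum_bs_b/\sqrt{V_b}$. Apply (4.2), and then (4.3) with $H(v)=2\sqrt v$, to obtain
$$2S\ge\frac1M\sum_b\Big(\sqrt{V_b}+\frac{G_b(f_c)_+}{\sqrt{V_b}}\Big)-\frac CL-\sqrt L\Big(\frac1L+\frac{6L^2}{\sqrt N}\Big).$$
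Each summand is at least $2\sqrt{G_b(f_c)_+}$. ∎

Put $\delta=\tilde\theta-\theta(x)$, and define the $\mathcal F_m$-measurable event
$$\Omega_n=\{\lambda/L\le N\le L\lambda,\ |\delta|\le\omega+\lambda^{-1/3}\}.$$
Given $c,t>0$, call a block *good* if it has at least $c\lambda$ visits, of which at most $c\lambda/2$ satisfy $|\varepsilon_i|>t$. By stationarity and Markov's inequality, each block fails to be good with probability at most
$$P(N<c\lambda)+2c^{-1}P(|\varepsilon_0|>t\mid D_0=1).\tag{4.4}$$
For any $\eta>0$, H1 and H2 allow us to choose first $c$ and then $t$ so that (4.4) is eventually at most $\eta$.

**Lemma 4.3.** *Under H1–H3, $P(\Omega_n)\to1$.*

*Proof.* The bounds on $N$ follow from H1 and $EN=\lambda$. The martingale sum $\sum_{i=1}^mD_i\tanh\varepsilon_i$ has variance at most $\lambda$. If block $0$ is good and $a=\theta(x)+\omega+\lambda^{-1/3}$, then
$$\sum_{i=1}^mD_i\tanh(Y_i-a)\le\sum_{i=1}^mD_i\tanh\varepsilon_i-\frac{c\,\lambda^{2/3}}{2\cosh^2(t+1)}.$$
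Hence $\tilde\theta<a$ with probability at least $1-\eta-o(1)$. The lower bound is symmetric, and $\eta$ is arbitrary. ∎

From now on we replace $F_i$ by $0$ outside $\Omega_n$, and set $U=S=Q=0$ there. Each $F_i$ is then an odd, $\mathcal G_{i-1}$-measurable function with
$$|F_i|,\ |F_i'|,\ |F_i''|\le L^{3/2}D_i,$$
and at most $2\kappa$ of the $F_i$ are nonzero. On $\Omega_n$ we have $k/(2L)\le\kappa\le Lk$ for large $n$, and at every visit
$$|\varepsilon_i-e_i|=|\delta-\Delta_i|\le r:=2\omega+\lambda^{-1/3}.$$
By H3, $L^2\sqrt k\,r^2\to0$ and $L^3r\to0$. The error terms in Lemma 4.2 tend to zero uniformly on $\Omega_n$.

### 4.3. Proof of Theorem 3.2

*The rate.* Fix $\eta$, and choose $c,t$ as after (4.4). By Markov's inequality, the following hold together with probability at least $1-4\eta-o(1)$: the event $\Omega_n$ occurs, $N\le\lambda/\eta$, block $0$ is good, and at least half of the blocks $1,\dots,M$ are good.

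On this event, if $b$ is good, then $A_b$ has at least $c\lambda$ elements, and at least $c\lambda/2$ of them satisfy $|e_i|\le t+1$. With $\alpha=c\eta/(4\cosh^2(t+1))$, this gives
$$G_b(\alpha g_1)\ge\frac{\alpha c\eta}{\cosh^2(t+1)}-2\alpha^2=2\alpha^2 .$$
By Lemma 4.2, $S\ge\alpha/\sqrt2-o(1)$. Also $\kappa\ge cM\lambda$. Since $\eta$ is arbitrary, $P(S>0)\to1$ and $(\sqrt\kappa S)^{-1}=O_P(k^{-1/2})$.

*Normality.* Put $\chi_i=\kappa^{-1/2}F_i(\varepsilon_i)$ on $\Omega_n$, and $\chi_i=0$ elsewhere. Taylor's formula gives
$$F_i(\varepsilon_i)=F_i(e_i)+F_i'(e_i)(\delta-\Delta_i)+O(L^{3/2}r^2).$$
Summing over the sets $A_b$, we obtain on $\Omega_n\cap\{S>0\}$
$$\sqrt\kappa\,S\big(\hat\theta(x)-\theta(x)-B_n\big)=\sum_i\chi_i+\zeta\sqrt{(1-Q)_+}+O(L^2\sqrt k\,r^2).\tag{4.5}$$

By symmetry, $E_i\chi_i=0$. Also, $\max_i|\chi_i|$ is bounded by a deterministic sequence tending to zero. Put $Q^\circ=\sum_i\chi_i^2$, so that $|Q^\circ-Q|\le4L^3r$. By Lemma 4.2,
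$$Q^\circ\le1+o(1),\qquad(1-Q)_+=1-Q^\circ+o(1),$$
uniformly on the probability space.

We use McLeish's product [19]. For fixed $t\in\mathbb R$, the variable $\prod_i(1+\mathrm it\chi_i)$ has mean one and modulus at most $\exp(t^2Q^\circ/2)$. Since $\sum_i|\chi_i|^3\to0$ uniformly,
$$\exp\Big(\mathrm it\sum_i\chi_i+\frac{t^2Q^\circ}2\Big)=(1+o(1))\prod_i(1+\mathrm it\chi_i)$$
uniformly. The left side therefore has expectation tending to one. Integrating out $\zeta$, we find
$$E\exp\Big(\mathrm it\sum_i\chi_i+\mathrm it\zeta\sqrt{(1-Q)_+}\Big)=E\exp\Big(\mathrm it\sum_i\chi_i-\frac{t^2(1-Q^\circ)}2\Big)+o(1)\to\exp(-t^2/2).$$
With (4.5), this proves the normal limit. On $\Omega_n$ we have $|\sqrt\kappa SB_n|\le2L^2\sqrt k\,\omega$, which completes (a).

*The variance.* Under H4, $N/\lambda\to1$ and $\kappa/k\to1$ in probability. Fix $f\in\mathcal D$ and $\eta>0$. For large $n$, we have $f=f_c$ for some $c\in\mathcal C$.

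By stationarity, $A_b$ contains all the visits of block $b$ with probability tending to one, uniformly in $b$. The function $2f'-f^2$ is bounded, continuous and uniformly Lipschitz in $e$. Hence H4 and stationarity give
$$\max_bP\big(G_b(f)<G(f)-\eta\big)\to0.$$
The proportion of such blocks therefore tends to zero in probability. Lemma 4.2 gives $S\ge\sqrt{(G(f)-\eta)_+}-o_P(1)$, and Lemma 4.1 yields (b). ∎

### 4.4. Proof of Theorem 3.3

Sums run over $1\le i\le n$.

*The true scores.* For $f\in\mathcal D$, evaluated at $(Z_i,\varepsilon_i)$, integration by parts gives $E_i\xi_i=0$ and $E_if'=E_i(f\xi_i)$ on $\{D_i=1\}$. By H4 and H5,
$$E\big[(\xi_0-f(Z_0,\varepsilon_0))^2\mid D_0=1\big]\to I-G(f).\tag{4.6}$$
By Lemma 4.1, this limit can be made arbitrarily small.

Both $k^{-1}\sum D_if^2$ and $k^{-1}\sum D_iE_if^2$ tend to $\Pi f^2$ in probability, since their difference has variance $O(1/k)$. By (4.6) and H5, $|\sqrt{\Pi f^2}-\sqrt I|\le\sqrt{I-G(f)}$. For fixed $\eta>0$ and large $n$, we also have $\xi_i^2\mathbb 1\{|\xi_i|>\eta\sqrt k\}\le4(\xi_i-f)^2$. Using the triangle inequality in $L^2$ and letting $G(f)\to I$, we conclude that
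$$\frac1k\sum D_i\xi_i^2\xrightarrow{P}I,\qquad\frac1k\sum D_iJ_i\xrightarrow{P}I,\qquad\max_i\frac{D_i|\xi_i|}{\sqrt k}\xrightarrow{P}0.\tag{4.7}$$

*Part (a).* In $k^{-1}\sum F_i(e_i)^2$ and $k^{-1}\sum F_i'(e_i)$, replace $e_i$ by $\varepsilon_i$, and then replace each term by its conditional expectation. The errors are $O_P(L^3r)$ and $O_P(L^3/\sqrt k)$. Since $E_iF_i'(\varepsilon_i)=E_i[F_i(\varepsilon_i)\xi_i]$, (4.7) gives
$$0\le\Xi_n:=\frac1k\sum E_i\Big(F_i(\varepsilon_i)-\frac{D_i\xi_i}{\sqrt I}\Big)^2=\frac\kappa k\Big(Q-\frac{2S}{\sqrt I}\Big)+1+o_P(1).$$
We already know that $\kappa/k\to1$ in probability, $Q\le1+o(1)$ and $S\ge\sqrt I-o_P(1)$. These facts force
$$\Xi_n\xrightarrow{P}0,\qquad Q\xrightarrow{P}1,\qquad S\xrightarrow{P}\sqrt I.$$
In particular, the term in $\zeta$ is negligible.

By Lenglart's inequality, a martingale whose predictable quadratic variation tends to zero in probability also tends to zero in probability. Hence
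$$\sum\chi_i=(kI)^{-1/2}\sum D_i\xi_i+o_P(1).$$
Together with (4.5) and Theorem 3.2, this proves the expansion and its normal limit.

The $\Delta_i$ are $\mathcal G_{i-1}$-measurable and bounded by $\omega$ at visits. The same replacements, followed by the Cauchy–Schwarz inequality and $\Xi_n\to0$, give
$$\frac1k\sum F_i'(e_i)\Delta_i=\frac1k\sum\Delta_iE_i[F_i(\varepsilon_i)\xi_i]+o_P(\omega)=\frac1{k\sqrt I}\sum D_iJ_i\Delta_i+o_P(\omega).$$
Dividing by $\kappa S/k$ and using (4.7) gives the formula for $B_n$.

*Part (b).* We prove local asymptotic normality by Le Cam's square-root argument (cf. [21, Theorem 7.2]). Fix $t$, put $s=t/\sqrt k$ and $q_i=\sqrt{p_i}$, and let $\|\cdot\|$ be the norm of $L^2(\mathbb R)$. At visits, $q_i$ is locally absolutely continuous and $\|q_i'\|^2=J_i/4$.

For $f\in\mathcal D$, write $-2q_i'=fq_i+(-p_i'/p_i-f)q_i$. Since $\|(fq_i)'\|\le C_f(1+\sqrt{J_i})$ for a constant $C_f$,
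$$2\sup_{|v|\le|s|}\|q_i'(\cdot-v)-q_i'\|\le C_f|s|(1+\sqrt{J_i})+2\big(E_i(\xi_i-f)^2\big)^{1/2}.$$
By (4.6), H5 and the freedom to choose $f$, it follows that
$$\sum E\big[D_i\|q_i(\cdot-s)-q_i+sq_i'\|^2\big]\to0.\tag{4.8}$$

Define $W_i$ and $R_i$ by
$$W_i=2\Big(\frac{q_i(\varepsilon_i-sD_i)}{q_i(\varepsilon_i)}-1\Big)=sD_i\xi_i+R_i.$$
By (4.8), $\sum ER_i^2\to0$, so $\sum(R_i-E_iR_i)\to0$ in $L^2$. By (4.7) and (4.8),
$$\sum E_iR_i=\sum E_iW_i=-\sum D_i\|q_i(\cdot-s)-q_i\|^2\xrightarrow{P}-\frac{t^2I}4.$$
Likewise, $\sum W_i^2\to t^2I$ and $\max_i|W_i|\to0$ in probability. Therefore, under $P_{n,0}$,
$$\log\frac{dP_{n,t}}{dP_{n,0}}=2\sum\log\Big(1+\frac{W_i}2\Big)=\frac t{\sqrt k}\sum D_i\xi_i-\frac{t^2I}2+o_P(1),$$
and $k^{-1/2}\sum D_i\xi_i\to N(0,I)$ in distribution by part (a).

The family is thus locally asymptotically normal with information $I$. For such a family, the inequality in (b) is the Hájek–Le Cam local asymptotic minimax theorem [22, Theorem 3.11.5].

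If $\sqrt k\,\omega\to0$, then $\sqrt kB_n\to0$ in probability by (a). Le Cam's third lemma and the expansion in (a) give
$$\sqrt k\,(\hat\theta(x)-\theta(x))-t\xrightarrow{D}N(0,1/I)$$
under each $P_{n,t}$. Equality follows. ∎
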